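# The Exact Price of Privacy in Correlation Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Bun, Eliáš and Kulkarni introduced differentially private correlation clustering and proved that it requires additive error $\Omega(n)$ on paths. We determine how far their upper and lower bounds can be improved. On unweighted complete graphs, the optimal additive error under pure differential privacy is $(c+o(1))\,n\ln n/\epsilon$. The constant is $c=2$ if no multiplicative error is allowed, and $c=4-2\sqrt3$ for every fixed approximation ratio larger than one. We also extend the lower bound from paths to all graphs: on a graph with degrees $d_v$, the optimal error is $\Theta(\sum_v\ln(1+\epsilon d_v)/\epsilon)$. For weighted instances, we find the leading constant on every graph with growing degrees.

## 1 Introduction

In correlation clustering (Bansal et al., 2004), each edge of a graph says that its endpoints are either similar or dissimilar. The MinDis problem asks for a partition of the vertices that contradicts as few edges as possible. When the labels come from personal records, the partition should reveal little about any one label. This forces an additive error, so we consider guarantees of the form $\mathrm{MinDis}\le\alpha\cdot\mathrm{OPT}+\beta$.

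Bun et al. (2021) gave efficient private algorithms with $\beta=\tilde O(n^{1.75}/\epsilon)$. Their ratio is $\alpha=2.06$ on complete graphs and $\alpha=O(\log n)$ on general graphs. They noted that the exponential mechanism (McSherry and Talwar, 2007) achieves $\alpha=1$ and $\beta=O(n\log n/\epsilon)$. They also showed that it is within a logarithmic factor of optimal on paths.

The efficient algorithms were improved by Liu (2022), Cohen-Addad et al. (2022) and Eliáš et al. (2026). The last of these achieves $\alpha=1.387$ and $\beta=\tilde O(n)$ on complete graphs under approximate privacy. Cohen-Addad et al. also extended the $\Omega(n)$ lower bound to complete graphs and approximate privacy. Closest to our work, Fan and Zou (2027) raised this bound to $\Omega(n\log n/\epsilon)$ for fixed $\epsilon\le1$ and $\delta\le n^{-2}$, regardless of $\alpha$.

Two questions remain. Can any private algorithm do better than the exponential mechanism? And what is the right error on graphs other than paths and cliques?

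### 1.1 Our results and techniques

We fix a public graph $H$ on $n$ vertices, the *topology*, which records the pairs that were compared. Let $\beta_\alpha(H,\epsilon)$ be the best expected additive error of an $\epsilon$-differentially private ($\epsilon$-DP) algorithm with ratio $\alpha$ on unweighted instances on $H$. Our main result determines it for complete graphs.

**Theorem 1.** *For fixed $\epsilon>0$ and $\alpha\ge1$,*
$$\beta_\alpha(K_n,\epsilon)=(c_\alpha+o(1))\frac{n\ln n}{\epsilon},\qquad c_\alpha=\begin{cases}2&\text{if }\alpha=1,\\ 4-2\sqrt3\approx0.536&\text{if }\alpha>1.\end{cases}$$

So the exponential mechanism over all partitions is asymptotically optimal at ratio one. Any fixed multiplicative slack reduces the additive error by a factor of $2+\sqrt3$, and further slack gains nothing.

The constant $4-2\sqrt3$ comes from partial recovery. Let $\ell=\ln n/\epsilon$. Hiding one vertex at a time, as Fan and Zou do, protects planted cliques of size below $\ell$. We hide many vertices of a clique at once, which is cheaper per vertex because they share edges. This shows that at most about $2(s-\ell)$ vertices of a clique of size $s>\ell$ can be recovered. The resulting error per vertex is largest at $s=2\ell/\sqrt3$.

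Our matching algorithm outputs only part of each cluster and uses the discarded vertices as evidence for that part. An extremal inequality shows that no cluster loses more per vertex than the worst clique. At ratio one, a different construction exploits the many tied optima of a complete bipartite positive graph.

Our second result replaces the path in the lower bound of Bun et al. by an arbitrary graph. Write
$$\Phi_\epsilon(H)=\sum_v\ln(1+\epsilon d_v),$$
where $d_v$ is the degree of $v$ in $H$.

**Theorem 2.** *For every graph $H$, every $0<\epsilon\le1$ and every $\alpha\ge1$, we have $\beta_\alpha(H,\epsilon)=\Theta(\Phi_\epsilon(H)/\epsilon)$, with absolute constants.*

Up to constants, then, only the degree sequence matters. The difficulty is to plant one random clustering that suits all degree scales at once, and we obtain it from Brouwer's fixed point theorem. Bounds that depend on the topology were previously studied for spanning trees by Hladík and Tětek (2025) and Imola et al. (2026).

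**Theorem 3.** *For every graph $H$, every $0<\epsilon\le1$ and every $\alpha\ge1$, the optimal additive error on weighted instances on $H$ is $\Theta(\Phi_1(H)/\epsilon)$. It is $(2-o(1))\Phi_1(H)/\epsilon$ whenever $\Phi_1(H)/n\to\infty$.*

Consequently, the additive term of Bun et al. cannot be improved beyond $(4-2\sqrt3-o(1))\,n\ln n/\epsilon$ on complete graphs, or beyond $(2-o(1))\,n\ln n/\epsilon$ on general weighted graphs. Both limits are attained.

The lower bounds hold regardless of running time. Our matching algorithms take exponential time, and we do not know whether efficient algorithms achieve the same constants. All lower bounds except the one with constant $4-2\sqrt3$ also hold under $(\epsilon,\delta)$-DP for suitably small $\delta$. We leave the corresponding constant for approximate privacy open.

## 2 Preliminaries

### 2.1 Correlation clustering

**Definition 4.** An *instance* $G$ on $H=(V,E)$ gives each edge a sign $\sigma_e\in\{-1,+1\}$ and a weight $w_e\ge0$. It is *unweighted* if all weights are $1$. A clustering $\mathcal C$ is a partition of $V$. It *violates* the positive edges between clusters and the negative edges inside clusters. We write $\operatorname{dis}(\mathcal C,G)$ for the violated weight and $\mathrm{OPT}(G)$ for its minimum. An instance is *perfect* if $\mathrm{OPT}(G)=0$.

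Equivalently,
$$\operatorname{dis}(\mathcal C,G)=\sum_{e:\,\sigma_e=+1}w_e-\sum_{e\text{ inside a cluster}}\sigma_ew_e.\tag{1}$$

An algorithm has additive error $\beta$ at ratio $\alpha$ if $\mathbb E\operatorname{dis}(\mathrm{ALG}(G),G)\le\alpha\,\mathrm{OPT}(G)+\beta$ for all inputs $G$. Lower bounds on perfect instances therefore apply to every ratio. At ratio one, all our results also apply to maximizing agreements.

### 2.2 Differential privacy

We use the neighboring relation of Bun et al. (2021).

**Definition 5.** The *distance* between two instances is $\frac12\sum_e|\sigma_ew_e-\sigma'_ew'_e|$. They are *neighboring* if it is at most $1$. An algorithm is $(\epsilon,\delta)$-DP if
$$\Pr[\mathrm{ALG}(G)\in S]\le e^\epsilon\Pr[\mathrm{ALG}(G')\in S]+\delta$$
for all neighboring $G,G'$ and all sets $S$ of outputs. It is $\epsilon$-DP if $\delta=0$.

For unweighted instances, the distance counts flipped signs. Privacy is preserved by post-processing, and it extends to larger distances as follows (see Dwork and Roth, 2014).

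**Proposition 6 (Group privacy).** *If $\mathrm{ALG}$ is $(\epsilon,\delta)$-DP and $G,G'$ are at distance at most $k\in\mathbb N$, then $\Pr[\mathrm{ALG}(G)\in S]\le e^{k\epsilon}(\Pr[\mathrm{ALG}(G')\in S]+k\delta)$.*

The next lemma is a form of the witness-recovery inequality of Fan and Zou (2027). Similar arguments appear in Sealfon (2016) and Imola et al. (2026).

**Lemma 7.** *Let $\mathrm{ALG}$ be $(\epsilon,\delta)$-DP. Let a random secret $X$ determine an instance $G_X$ and a set $S_X$ of outputs. Suppose that:*

1. *a fixed instance $G_0$ is within distance $k\in\mathbb N$ of $G_X$ whenever $S_X\ne\emptyset$;*
2. *each possible output lies in $S_X$ with probability at most $p$ over $X$.*

*Then $\Pr[\mathrm{ALG}(G_X)\in S_X]\le e^{k\epsilon}(p+k\delta)$.*

*Proof.* Since $\mathrm{ALG}(G_0)$ is independent of $X$, it lies in $S_X$ with probability at most $p$. Apply Proposition 6 for each value of $X$ and average. ∎

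We use the exponential mechanism in its bounded-range form (Dong et al., 2020).

**Proposition 8.** *Let $f_G$ be a real function on a finite set $\mathcal X$. Suppose that for any neighboring $G,G'$, the values of $f_{G'}-f_G$ lie in an interval of length $\epsilon$. Then sampling $Y\in\mathcal X$ with probability proportional to $e^{-f_G(Y)}$ is $\epsilon$-DP. Moreover, for every $x^\circ\in\mathcal X$ and every function $g$ on $\mathcal X$,*
$$\mathbb E[f_G(Y)-g(Y)]\le f_G(x^\circ)+\ln\sum_{x\in\mathcal X}e^{-g(x)}.$$

*Proof.* Let $Z_G=\sum_xe^{-f_G(x)}$. The number $\ln(Z_G/Z_{G'})$ lies in the same interval as the values of $f_{G'}-f_G$, which gives privacy. By Jensen's inequality, the expectation is at most $\ln(\sum_xe^{-g(x)}/Z_G)$. Finally, $Z_G\ge e^{-f_G(x^\circ)}$. ∎

By (1), the score $f_G=\frac\epsilon2\operatorname{dis}(\cdot,G)$ satisfies the hypothesis. Taking $g=0$, we obtain for any public family $\mathcal X$ of clusterings an $\epsilon$-DP algorithm with
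$$\mathbb E\operatorname{dis}(Y,G)\le\min_{\mathcal C\in\mathcal X}\operatorname{dis}(\mathcal C,G)+\frac{2\ln|\mathcal X|}{\epsilon}.\tag{2}$$

## 3 Lower bounds for complete graphs

Throughout this section, $\epsilon>0$ is fixed and $n\to\infty$.

### 3.1 Arbitrary approximation ratio

**Theorem 9.** *Every $\epsilon$-DP algorithm has expected cost at least $(4-2\sqrt3-o(1))\,n\ln n/\epsilon$ on some perfect unweighted instance on $K_n$.*

*Proof.* Fix $\lambda\in(0,1)$ and put
$$\ell=\frac{(1-\lambda)\ln n}{\epsilon},\quad s=\Big\lceil\frac{2\ell}{\sqrt3}\Big\rceil,\quad\tau=2(s-\ell),\quad m=\Big\lfloor\frac{(1-\lambda)n}{s}\Big\rfloor,\quad B=\Big\lceil\frac2\lambda\Big\rceil.$$
Fill an $m\times s$ array with distinct vertices uniformly at random. Label a pair positive exactly when it lies in one row. This instance is perfect, and at least $\lambda n$ vertices are unused.

In a cluster with more than $2s$ vertices, each vertex has more negative than positive neighbors. Breaking such a cluster into singletons lowers the cost. By post-processing, we may assume that the algorithm only outputs clusters of size at most $2s$.

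**Hiding part of a row.** Fix a set $I$ of $t\ge\tau$ positions in the first row, and condition on the rest of the array. The secret $X$ is the tuple of vertices in these positions. It is uniform over at least $(\lambda n)^t$ tuples.

Let $G_0$ be obtained by making every pair that touches $X$ negative. This instance does not depend on $X$, and its distance from $G_X$ is
$$t(s-t)+\binom t2\le t\Big(s-\frac t2\Big)\le t\ell.$$

Let $S_X$ consist of the outputs in which $X$ meets at most $t/B$ clusters. For a fixed output, there are at most $n^{t/B}$ ways to list these clusters, and their union has at most $2s^2$ vertices. Lemma 7 gives
$$\Pr[\mathrm{ALG}(G_X)\in S_X]\le n^{(1-\lambda)t}\cdot\frac{n^{t/B}(2s^2)^t}{(\lambda n)^t}\le\Big(\frac{2s^2}{\lambda n^{\lambda/2}}\Big)^t.$$
There are at most $s^t$ sets $I$ of size $t$, and $s=O(\log n)$. So with probability $1-o(1)$, this event occurs for no $I$.

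**Counting disagreements.** The output divides the first row into parts. Let $T$ be the union of the parts with at least $B$ vertices. Since $T$ meets at most $|T|/B$ clusters, we have $|T|<\tau$ with probability $1-o(1)$. In that case, at most $\tau^2/2+Bs/2$ pairs of the row stay together.

The same holds for each row. Hence the expected cost is at least
$$(1-o(1))\,m\,\frac{s^2-\tau^2}{2}=(1-\lambda-o(1))\,n\Big(4\ell-\frac{3s}2-\frac{2\ell^2}s\Big).$$
The last factor is $(4-2\sqrt3-o(1))\ell$. Since $\lambda$ is arbitrary, the theorem follows. ∎

### 3.2 Approximation ratio one

**Theorem 10.** *Let $\delta\le1/n$. Every $(\epsilon,\delta)$-DP algorithm has expected cost at least $\mathrm{OPT}(G)+(2-o(1))\,n\ln n/\epsilon$ on some unweighted instance $G$ on $K_n$.*

*Proof.* Fix $\lambda\in(0,1/4)$. Split $V$ into two sides whose sizes differ by at most one. Let $z_v=\pm1$ indicate the side of $v$, and write $z(C)=\sum_{v\in C}z_v$.

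**Construction.** Fix a set $R$ of at most $n^{2-\lambda}$ pairs between the sides, with the following property. Any sets of sizes $a,b\ge n^{2\lambda}$ on opposite sides span at least $n^{-\lambda}ab/2$ pairs of $R$.

To see that $R$ exists, include each pair between the sides independently with probability $n^{-\lambda}$. The size bound holds with probability at least $3/4$ by Markov's inequality. By the Chernoff bound, two given sets fail with probability at most $e^{-n^{-\lambda}ab/8}\le e^{-n^\lambda(a+b)/16}$. There are at most $n^{a+b}$ choices of the sets, so a union bound applies.

Put $\ell=\lfloor(1-4\lambda)\ln n/\epsilon\rfloor$ and $m=\lfloor n^{1-\lambda}\rfloor$. As in Fan and Zou (2027), we use public anchor groups to identify clusters. Fix disjoint groups $A_1,\dots,A_m$, each with $\ell$ vertices on each side. The other $n-o(n)$ vertices are *free*.

Each free vertex $v$ picks $j(v)\in[m]$ uniformly and independently. Let $F$ contain the $\ell$ pairs that join each free $v$ to the vertices of $A_{j(v)}$ on its own side. The signs are
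$$\sigma_{uv}=-z_uz_v+2\cdot\mathbf 1[uv\in F]-2\cdot\mathbf 1[uv\in R].$$
Let $\operatorname{cut}_F(\mathcal C)$ count the pairs of $F$ between clusters, and $\operatorname{in}_R(\mathcal C)$ the pairs of $R$ inside clusters. By (1),
$$\operatorname{dis}(\mathcal C,G)=b_G+\frac12\sum_{C\in\mathcal C}z(C)^2+2\operatorname{cut}_F(\mathcal C)+2\operatorname{in}_R(\mathcal C),\tag{3}$$
where $b_G$ does not depend on $\mathcal C$.

**The optimum.** Cluster each $A_j$ with the free vertices that picked it. Then $\operatorname{cut}_F=0$. The groups are balanced and the choices are independent, so $\mathbb E\sum_Cz(C)^2\le n+1$. Also $\mathbb E\operatorname{in}_R\le|R|/m+m\ell^2=O(n)$. Hence $\mathbb E[\mathrm{OPT}(G)-b_G]=O(n)$.

**The algorithm.** Consider breaking a cluster $C$ of size $h\ge4n^{2\lambda}$ into singletons. The new singletons and the newly cut pairs add at most $(2\ell+\frac12)h$ to (3).

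If $C$ has fewer than $h/4$ vertices on one side, we save $z(C)^2/2\ge h^2/8$. Otherwise, the property of $R$ shows that we save at least $n^{-\lambda}h^2/16$. Either saving is at least $n^\lambda h/4$, so the cost decreases for large $n$. By post-processing, we may assume that all output clusters have size below $4n^{2\lambda}$.

Fix a free vertex $v$ and condition on the choices of the others. Apply Lemma 7 with $X=j(v)$. Here $G_0$ makes the $\ell$ pairs of $F$ at $v$ negative, and $S_X$ is the event that the cluster of $v$ meets $A_X$. This event has probability at most
$$n^{1-4\lambda}\Big(\frac{4n^{2\lambda}}m+\frac\ell n\Big)=o(1).$$
Thus the output satisfies $\mathbb E\operatorname{cut}_F\ge(1-o(1))n\ell$. By (3), its expected cost exceeds $\mathbb E\,\mathrm{OPT}(G)$ by at least $(2-o(1))n\ell-O(n)$. Since $\lambda$ is arbitrary, the theorem follows. ∎

## 4 Lower bounds for every topology

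In this section, $0<\epsilon\le1$ and $H$ is an arbitrary graph of maximum degree $\Delta\ge1$.

### 4.1 Unweighted instances

A vertex coloring defines a perfect instance whose positive edges are the monochromatic ones. We want each vertex to choose among many colors, each of which appears on a prescribed number of its neighbors. The neighbors have requirements of their own. The following lemma meets them all simultaneously.

**Lemma 11.** *Let $U\subseteq V$, and let $1\le\mu_v\le d_v/4$ for $v\in U$. There are distributions $(\pi_v)_{v\in V}$ on the positive integers and numbers $a_v\ge1$ with the following properties. For each $v\in U$, we have $a_v\ge\sqrt{d_v/(4\mu_v)}$, and every integer $j\in[a_v,2a_v]$ satisfies*
$$\frac1{18a_v}\le\pi_v(j)\le\frac1{a_v},\qquad\frac{\mu_v}4\le\sum_{u:\,uv\in E}\pi_u(j)\le\mu_v.$$

*Proof.* For real $a,x\ge1$, put
$$p_a(x)=\frac{a}{(a+x-1)(a+x)}.$$
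The sum of $p_a$ over the positive integers telescopes to $1$. The function is strictly decreasing in $x$, and it satisfies $p_a(x)\le1/x$ and $p_a(2x)\ge p_a(x)/4$.

Given $\mathbf a\in[1,n]^V$, let $\pi_u=(p_1+p_{a_u})/2$ and $\Lambda_v(x)=\sum_{u:\,uv\in E}\pi_u(x)$. Then
$$\frac{d_v}{4x^2}\le\Lambda_v(x)\le\frac{d_v}x.$$
For $v\in U$, the equation $\Lambda_v(x)=\mu_v$ therefore has a unique solution $x_v\in[1,n]$. By strict monotonicity, it depends continuously on $\mathbf a$. Put $x_v=1$ for $v\notin U$.

By Brouwer's theorem, the map $\mathbf a\mapsto(x_v)_{v\in V}$ has a fixed point. At this point, $\Lambda_v(a_v)=\mu_v$ for all $v\in U$. This gives the lower bound on $a_v$, and it gives $\mu_v/4\le\Lambda_v(j)\le\mu_v$ for $j\in[a_v,2a_v]$. Finally, $p_{a_v}(2a_v)/2\le\pi_v(j)\le1/j$ for such $j$, which gives the bounds on $\pi_v(j)$. ∎

**Theorem 12.** *There is an absolute constant $c_0>0$ such that, for $\delta\le c_0/\Delta$, every $(\epsilon,\delta)$-DP algorithm has expected cost at least $c_0\Phi_\epsilon(H)/\epsilon$ on some perfect unweighted instance on $H$.*

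*Proof.* Let $D$ be a sufficiently large absolute constant, and take $c_0\le e^{-D}/2$. Call $v$ *heavy* if $\epsilon d_v\ge D$, and *light* otherwise. Let $r_v$ be the number of violated edges at $v$, so the cost is $\frac12\sum_vr_v$.

For each of the two types, we give a random coloring under which $\mathbb Er_v=\Omega(\ln(1+\epsilon d_v)/\epsilon)$ for all vertices of that type. This suffices, because one type contributes at least half of $\Phi_\epsilon(H)$.

**Light vertices.** Color all vertices independently and uniformly with two colors. Fix an edge $uv$ with $v$ light, and condition on all colors except that of $v$. The two remaining instances are at distance $d_v$, and they give $uv$ opposite signs.

Let $q,q'$ be the probabilities of violating $uv$ on these two instances. Proposition 6 gives $1-q\le e^D(q'+c_0)$, so $q+q'\ge e^{-D}/2$. Thus $\mathbb Er_v\ge e^{-D}d_v/4$, and $d_v\ge\ln(1+\epsilon d_v)/\epsilon$.

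**Heavy vertices.** Apply Lemma 11 to the heavy vertices with $\mu_v=\ln(\epsilon d_v)/(8\epsilon)$. For large $D$ we have $128\le\mu_v\le d_v/4$. Color each vertex $u$ independently according to $\pi_u$.

Fix a heavy vertex $v$ and drop the subscript from $a_v,\mu_v,d_v$. Call a color $j$ *good* if $j\in[a,2a]$ and between $\mu/8$ and $2\mu$ neighbors of $v$ have color $j$.

For $j\in[a,2a]$, the number of such neighbors has mean in $[\mu/4,\mu]$ and variance at most $\mu$. By Chebyshev's inequality, $j$ is good with probability at least $1-64/\mu\ge1/2$. This event is independent of the color of $v$. The interval $[a,2a]$ contains at least $a/2$ integers, so $v$ receives a good color with probability at least $1/72$.

Now condition on all other colors, and let $X$ be the color of $v$. Let $G_0$ make all edges at $v$ negative. If $X$ is good, then $G_X$ is within distance $\lfloor2\mu\rfloor$ of $G_0$, and we let $S_X$ be the set of outputs with $r_v<\mu/16$ on $G_X$. Otherwise, let $S_X=\emptyset$.

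An output in $S_X$ places $v$ with more than $\mu/16$ neighbors of color $X$ and fewer than $\mu/16$ other neighbors. So each output belongs to $S_X$ for at most one value of $X$. Lemma 7 with $p=1/a$ gives
$$\Pr[\mathrm{ALG}(G_X)\in S_X]\le(\epsilon d)^{1/4}\left(\sqrt{\frac{\ln(\epsilon d)}{2\epsilon d}}+\frac{\ln(\epsilon d)}{4\epsilon d}\right)\le\frac1{144}$$
for large $D$. Therefore $r_v\ge\mu/16$ with probability at least $1/144$, as required. ∎

### 4.2 Weighted instances

The construction below resembles the spanning tree encoding of Imola et al. (2026). We add light negative edges that prevent the algorithm from merging many candidate clusters.

**Theorem 13.** *Let $\delta\le c_0\epsilon/(3\Delta)$. The worst-case expected cost of any $(\epsilon,\delta)$-DP algorithm over perfect weighted instances on $H$ is $\Omega(\Phi_1(H)/\epsilon)$. For each $\lambda\in(0,1/6)$, it is also at least*
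$$\frac2\epsilon\big((1-6\lambda)\Phi_1(H)-O_\lambda(n)\big).$$

*Proof.* Give every edge the weight $\lfloor1/\epsilon\rfloor$. By Proposition 6, the algorithm is $(1,c_0/\Delta)$-DP with respect to the signs. The first claim follows from Theorem 12.

For the second claim, make each vertex an *anchor* independently with probability $\lambda$. Let $k_v$ be the number of anchors adjacent to $v$. Call $v$ *active* if it is not an anchor and $k_v\ge k_0$, where $k_0$ is sufficiently large in terms of $\lambda$.

If $d_v$ exceeds a constant depending on $\lambda$, then with probability at least $1-2\lambda$, the vertex $v$ is active and $k_v\ge\lambda d_v/2$. We can therefore fix a set of anchors for which
$$\sum_{v\text{ active}}\ln k_v\ge(1-2\lambda)\Phi_1(H)-O_\lambda(n).$$

Each active vertex $v$ independently picks a uniformly random adjacent anchor. The edge to this anchor is positive, with weight $W_v=2(1-3\lambda)\ln k_v/\epsilon$. The edges from $v$ to other anchors are negative, with weight $W_vk_v^{-\lambda}$. All remaining edges have weight zero. The stars around the anchors form a clustering of cost zero.

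Fix an active vertex $v$, write $k=k_v$, and condition on the other choices. Let $X$ be the anchor picked by $v$. In $G_0$, all $k$ anchor edges at $v$ are negative with weight $W_vk^{-\lambda}$. For large $k_0$, the distance rounded up is
$$\big\lceil W_v(1+k^{-\lambda})/2\big\rceil\le(1-2\lambda)\ln k/\epsilon.$$

If the violated weight at $v$ is below $W_v$, then the cluster of $v$ contains $X$ and fewer than $k^\lambda$ other adjacent anchors. A fixed output has this property with probability at most $2k^{\lambda-1}$. By Lemma 7, the algorithm achieves it with probability at most
$$k^{1-2\lambda}\Big(2k^{\lambda-1}+\frac{\ln k}k\Big)\le\lambda.$$
Every edge of nonzero weight has exactly one active endpoint. The expected cost is thus at least $(1-\lambda)\sum_{v\text{ active}}W_v$, which gives the claim. ∎

## 5 Differentially private algorithms matching the lower bounds

### 5.1 MinDis on unweighted complete graphs

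There are at most $n^n$ clusterings, so (2) matches Theorem 10. It remains to match Theorem 9 with a ratio arbitrarily close to one. Fix $\epsilon>0$ and $\lambda\in(0,1)$, and put
$$L=\frac{\ln n}{(1-\lambda)^2\epsilon}.$$

Like Cohen-Addad et al. (2022), we turn poorly supported vertices into singletons. However, these vertices still count as support for the vertices that remain.

For a clustering $\mathcal C$, let $N(\mathcal C)$ be the set of vertices in clusters of size at least two. A *cover* of $\mathcal C$ is a partition $\mathcal K$ whose blocks are unions of clusters, with at most one non-singleton cluster in each block. Let $e_{\mathcal K}(W)$ count the positive edges that lie inside a block and have at least one endpoint in $W$. The *deficiency* of $\mathcal C$ is
$$\operatorname{def}(\mathcal C,G)=\min_{\mathcal K\text{ cover of }\mathcal C}\ \max_{W\subseteq N(\mathcal C)}\big(L|W|-e_{\mathcal K}(W)\big).$$
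It is non-negative, since $W$ may be empty.

> **Algorithm 1: Private clustering with a deficiency penalty**
>
> Input: an unweighted complete instance $G$.
>
> For each clustering $\mathcal C$, let $f_G(\mathcal C)=(1-\lambda)\epsilon\operatorname{def}(\mathcal C,G)+\frac{\lambda\epsilon}2\operatorname{dis}(\mathcal C,G)$.
>
> Output $\mathcal C$ with probability proportional to $e^{-f_G(\mathcal C)}$.

We first show that some good clustering pays no penalty.

**Lemma 14.** *Some clustering $\mathcal C^\circ$ satisfies $\operatorname{def}(\mathcal C^\circ,G)=0$ and*
$$\operatorname{dis}(\mathcal C^\circ,G)\le\mathrm{OPT}(G)+(4-2\sqrt3)(L+1)n.$$

*Proof.* Let $\mathcal K$ be an optimal clustering. In each block $K$, sort the vertices by their numbers $h_1\ge h_2\ge\cdots$ of positive neighbors in $K$. Let $t$ be the largest index with $h_t\ge L+t/2$, or $0$ if there is none. Keep the set $T$ of the first $t$ vertices as a cluster, and turn the vertices of $U=K\setminus T$ into singletons.

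The resulting clustering $\mathcal C^\circ$ is covered by $\mathcal K$. For $W\subseteq T$,
$$e_{\mathcal K}(W)\ge|W|\Big(L+\frac t2\Big)-\binom{|W|}2\ge L|W|.$$
Since $e_{\mathcal K}$ is additive over blocks, the deficiency is zero.

We now bound the increase $J$ in cost within one block. Put $u=|U|$ and $M=L+1$, and assume $u>0$. Let $e(U,T)$ count the positive edges between $U$ and $T$. The increase is the number of positive pairs of $K$ touching $U$ minus the number of negative ones:
$$J=\sum_{i>t}h_i+e(U,T)-ut-\binom u2.$$
For $i>t$ we have $h_i<L+(t+1)/2$. This bounds the sum, and it also gives $e(U,T)\le u\min\{t,M+t/2\}$. Moreover, $J$ is at most the number of pairs of $K$ touching $U$. Hence
$$J\le u\Big(M+\min\Big\{\frac t2,M\Big\}-\frac u2\Big)\qquad\text{and}\qquad J\le ut+\frac{u^2}2.$$

Put $x=u/M$, $y=|K|/M$ and $\rho=J/(M|K|)$. These inequalities give
$$\text{(a) }\ \rho\le\frac x2+\frac{x(1-x)}y,\qquad\text{(b) }\ \rho\le\frac{x(4-x)}{2y},\qquad\text{(c) }\ \rho\le x-\frac{x^2}{2y}.$$

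If $x\le1$, put $r=2-x$. Using (a) when $y\ge r$ and (c) when $y\le r$, we get
$$\rho\le\frac{x(4-3x)}{2(2-x)}=4-\frac{3r}2-\frac2r\le4-2\sqrt3.$$

If $1<x\le4$, put $r=x+2$. Using (a) when $y\le r$ and (b) when $y\ge r$, we get
$$\rho\le\frac{x(4-x)}{2(x+2)}=4-\frac r2-\frac6r\le4-2\sqrt3.$$

In both cases the last step is the AM–GM inequality. If $x>4$, then $\rho<0$ by (b). Thus $J\le(4-2\sqrt3)M|K|$, and we sum over the blocks. ∎

Next we show that the penalty reduces the effective number of clusterings to $e^{O(n)}$. Let $\operatorname{cut}^+(\mathcal C)$ count the positive edges between clusters.

**Lemma 15.** *For every $\kappa>0$,*
$$\sum_{\mathcal C}e^{-(1-\lambda)\epsilon\operatorname{def}(\mathcal C,G)-\kappa\operatorname{cut}^+(\mathcal C)}\le\Big(\frac{2e^{\epsilon/\lambda}}{1-e^{-\kappa}}\Big)^n.$$

*Proof.* For each $\mathcal C$, fix a cover $\mathcal K$ attaining its deficiency. Split each block into the connected components of its positive edges, and call the resulting partition $\mathcal D$. Then $\operatorname{cut}^+(\mathcal D)=\operatorname{cut}^+(\mathcal K)\le\operatorname{cut}^+(\mathcal C)$.

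Call a part of $\mathcal D$ *small* if it has at most $\lambda L$ vertices, and *large* otherwise. Let $W$ consist of the vertices of $N(\mathcal C)$ in small parts. Then $e_{\mathcal K}(W)\le\lambda L|W|$, so
$$e^{-(1-\lambda)\epsilon\operatorname{def}(\mathcal C,G)}\le e^{-(1-\lambda)^2\epsilon L|W|}=n^{-|W|}.$$

Give the blocks of $\mathcal K$ distinct names from $[n]$. Two vertices of $N(\mathcal C)$ share a cluster exactly when they share a block. So, given $\mathcal D$ and $N(\mathcal C)$, the clustering is determined by one name for each large part and one name for each vertex of $W$.

The pair $(\mathcal D,N(\mathcal C))$ determines $W$, and there are at most $n/(\lambda L)$ large parts. The clusterings with a given pair therefore contribute at most
$$n^{n/(\lambda L)+|W|}\cdot n^{-|W|}e^{-\kappa\operatorname{cut}^+(\mathcal D)}\le e^{\epsilon n/\lambda}e^{-\kappa\operatorname{cut}^+(\mathcal D)}.$$
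There are at most $2^n$ choices of $N(\mathcal C)$.

To sum over $\mathcal D$, keep each positive edge independently with probability $q=1-e^{-\kappa}$. Every part of $\mathcal D$ has a positive spanning tree. So the components of the kept edges equal $\mathcal D$ with probability at least $q^ne^{-\kappa\operatorname{cut}^+(\mathcal D)}$. These events are disjoint, and hence $\sum_{\mathcal D}e^{-\kappa\operatorname{cut}^+(\mathcal D)}\le q^{-n}$. ∎

**Theorem 16.** *Algorithm 1 is $\epsilon$-DP, and its output $\mathcal C$ satisfies*
$$\mathbb E\operatorname{dis}(\mathcal C,G)\le\frac{\mathrm{OPT}(G)}{1-\lambda}+\frac{4-2\sqrt3}{(1-\lambda)^3}\cdot\frac{n\ln n}\epsilon+O_{\lambda,\epsilon}(n).$$

*Proof.* Turn one negative edge positive. The set of covers of a clustering does not depend on the instance, and each $e_{\mathcal K}(W)$ increases by $0$ or $1$. So each deficiency changes by an amount in $[-1,0]$. Each cost changes by $\pm1$. The changes in $f_G$ thus lie in an interval of length $(1-\lambda)\epsilon+\lambda\epsilon=\epsilon$, and Proposition 8 gives privacy.

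For accuracy, apply Proposition 8 with $x^\circ=\mathcal C^\circ$ and
$$g=(1-\lambda)\epsilon\operatorname{def}+\frac{\lambda^2\epsilon}2\operatorname{cut}^+.$$
Since $\operatorname{cut}^+\le\operatorname{dis}$, we have $f_G-g\ge(1-\lambda)\frac{\lambda\epsilon}2\operatorname{dis}$. Lemma 15 then gives
$$(1-\lambda)\,\mathbb E\operatorname{dis}(\mathcal C,G)\le\operatorname{dis}(\mathcal C^\circ,G)+O_{\lambda,\epsilon}(n).$$
Lemma 14 completes the proof. ∎

For fixed $\alpha>1$, every sufficiently small $\lambda$ satisfies $1/(1-\lambda)\le\alpha$. Theorem 1 follows from (2) and Theorems 9, 10 and 16.

### 5.2 Algorithms for weighted and incomplete graphs

**Theorem 17.** *For every $H$ and $0<\epsilon\le1$, there are $\epsilon$-DP algorithms with ratio one and additive error at most $2\Phi_1(H)/\epsilon$ on weighted instances, and at most $4\Phi_\epsilon(H)/\epsilon$ on unweighted instances.*

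*Proof.* For a graph $S$ on $V$, let $\mathcal X(S)$ be the set of clusterings whose clusters are connected in $S$. Such a clustering is determined by a rooted spanning forest, in which each vertex is a root or names a neighbor. Thus $|\mathcal X(S)|\le\prod_v(1+\deg_Sv)$.

Splitting clusters into their components in $H$ does not change the cost. Applying (2) to $\mathcal X(H)$ proves the weighted bound.

For unweighted instances, form $S$ by keeping each edge of $H$ independently with probability $\epsilon$. This step does not read the signs. Apply (2) to $\mathcal X(S)$. By Jensen's inequality, $\mathbb E\ln|\mathcal X(S)|\le\Phi_\epsilon(H)$.

It remains to bound the cost of splitting an optimal clustering into its components in $S$. We use the sampling argument of Karger et al. (1995). Examine the edges inside optimal clusters in a fixed order. Call an edge *open* if the previously examined edges of $S$ do not connect its endpoints. Every edge cut by the splitting is open.

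Given the past, each open edge is kept with probability $\epsilon$, and the kept open edges form a forest in $S$. This forest has no more edges than $S$ has non-isolated vertices. The expected number of open edges is therefore at most
$$\frac1\epsilon\sum_v\min\{1,\epsilon d_v\}\le\frac{2\Phi_\epsilon(H)}\epsilon.$$
Adding the error from (2) proves the unweighted bound. ∎

Theorems 2 and 3 follow from Theorems 12, 13 and 17.
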